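# Asymptotic Threshold of the Stochastic SIS Epidemic over Randomly Switched Networks with Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic susceptible-infected-susceptible (SIS) epidemic, with no mean-field closure, on a network of $n$ agents whose edges are independent two-state Markov processes. Let $\lambda$ be the largest eigenvalue of the mean adjacency matrix $\bar A$. We assume that the switching rates are bounded below, that the degrees have variance $O(\lambda^2)$, and that the rows of $\bar A$ have squared norm at most $\lambda^{2-\alpha}$ for a fixed $\alpha>0$. For all such networks we determine the epidemic threshold, up to a relative error that vanishes as $\lambda\to\infty$, uniformly in $n$. The epidemic ends in time $O(\log n)$ below the threshold. Above it, the epidemic lasts for a time at least exponential in a power of $\lambda$. The threshold is given by the largest eigenvalue of an $n\times n$ matrix, in which each agent is weighted by an effective infectious period. For networks with given expected degrees we obtain an explicit equation. It shows that both the aggregated network and the mean stability of the linearized $N$-intertwined model can give the wrong threshold.

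## I. Introduction

A basic problem of network epidemiology is to find the infection rate at which a disease begins to persist. Ogura and Preciado [1] considered it for networks whose edges switch on and off independently. Their setting is the $N$-intertwined model [2], a mean-field approximation of the SIS epidemic. They observed that its mean stability is decided by a matrix of size up to $n2^{n(n-1)/2}$, and they sought a criterion of size $n$. With unit curing rate and infection rate $\beta$, their sufficient condition for almost sure stability has the form
$$\lambda+O\big(\sqrt{\Delta\log n}+\log n\big)<1/\beta ,$$
where $\Delta$ is the largest variance of a degree. It was extended in [3].

Such a condition leaves the threshold undetermined. It has no converse, it ignores the switching rates, and it certifies no positive infection rate in the limit $n\to\infty$ with fixed expected degrees. Moreover, the threshold of the mean-field model need not be that of the epidemic.

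Rigorous results on the stochastic epidemic, also called the contact process, are available for particular families of random networks. Nam, Nguyen and Sly [4] found the asymptotic threshold on static random graphs with large and concentrated degrees. Jacob, Linker and Mörters [5] treated independently switching edges with scale-free connection kernels. They identified regimes of fast extinction at small infection rates, and computed metastable exponents in the regimes of slow extinction. Dynamical random trees are studied in [6]. St-Onge et al. [7] derived a threshold that depends on a rewiring rate, by a nonrigorous pair approximation.

This paper gives a two-sided criterion of size $n$ for the stochastic epidemic. Up to a factor $1+o(1)$ as $\lambda\to\infty$, the threshold is the solution of
$$\beta\,\lambda_{\max}\big([\sqrt{\tau_i}\,\bar A_{ij}\sqrt{\tau_j}]_{i,j}\big)=1 .$$
Here $\tau_i=\tau_i(\beta)$ is the infectious period of agent $i$, lengthened by infections that return along edges that have not yet switched. We need switching rates bounded below, $\Delta=O(\lambda^2)$, and $\sum_j\bar A_{ij}^2\le\lambda^{2-\alpha}$ for all $i$. Otherwise every edge may have its own rates, and $n$ is arbitrary. These assumptions admit hubs of degree of order $\lambda^2$, which is the size at which reinfection changes the threshold to leading order.

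The local description of a hub has precedents on static trees. Pemantle [8] described the limiting process on a large star. Fernley [9] uses Poisson arcs on the time line of a vertex, and the resulting total infected time, to find the local survival threshold of regular and periodic trees. Our $\tau_i$ is an inhomogeneous version of that quantity with switching edges. The main work here is to show that it governs extinction and survival on a general finite network, which may have cycles, no symmetry, and a memory of its past edges.

Section II describes the model. Section III states and proves the threshold theorem. Section IV evaluates the threshold for networks with given expected degrees and compares it with the $N$-intertwined model.

### A. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. Inequalities between vectors or matrices are entrywise. For a set $W$ of vertices, $1_W$ is its indicator, and $Q_W$ is the matrix $Q$ with all entries outside $W\times W$ set to zero.

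We use three standard results.

- *The Mecke formula* [10, Ch. 4]. The expectation of a sum over tuples of distinct points of a Poisson process is the integral, against the intensity, of the expectation with those points added.
- *The Harris–FKG inequality* [10, Ch. 20]. Consider independent Poisson processes and Bernoulli variables, each ordered in a chosen direction. Events that are increasing in all of them are positively correlated.
- *Talagrand's inequality* [11, Thm. 4.1.1]. For an event $\mathcal E$ in a finite product of probability spaces, put $d(x,\mathcal E)=\sup_{\|a\|=1}\inf_{y\in\mathcal E}\sum_{l:x_l\ne y_l}|a_l|$. Then $P(\mathcal E)\,E[e^{d(\cdot,\mathcal E)^2/4}]\le1$.

## II. Stochastic Epidemic Model over Randomly Switched Networks

### A. Network and Epidemic

The vertices are $1,\dots,n$. Each unordered pair $e=ij$ carries an independent Markov process $A_e(t)\in\{0,1\}$, which turns on at rate $p_e$ and off at rate $q_e$. Put
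$$r_e=p_e+q_e,\qquad \bar A_e=p_e/r_e,\qquad v_e=\bar A_e(1-\bar A_e),$$
and $\bar A_{ii}=0$. A permanently absent or present edge is obtained with $p_e=0$ or $q_e=0$. Define
$$\lambda=\lambda_{\max}(\bar A),\qquad \Delta=\max_i\sum_jv_{ij},\qquad \varepsilon=\max\Big\{\lambda^{-1}\max_{i,j}\bar A_{ij},\ \lambda^{-2}\max_i\sum_j\bar A_{ij}^2\Big\}.$$

An infected vertex infects each current neighbor at rate $\beta$. It recovers at rate $1$, which fixes the unit of time. Initially every vertex is infected, and $T_{\rm ext}$ is the first time at which none is.

**Assumption 2.1.** For given constants $r,\alpha\in(0,1]$ and $K\ge1$:

1. $r_e\ge r$ for every pair $e$;
2. $\Delta\le K\lambda^2$;
3. $\lambda\ge1$, and $\sum_j\bar A_{ij}^2\le\lambda^{2-\alpha}$ for every $i$.

This assumption is in force throughout. It implies $\varepsilon\le\lambda^{-\alpha}$ and $\sum_j\bar A_{ij}\le(K+1)\lambda^2$.

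### B. Graphical Representation

We construct the process from independent Poisson processes on $\mathbb R$. The pair $e$ has on-marks at rate $p_e$ and off-marks at rate $q_e$, and its latest mark determines its state. Both kinds of marks are called *refreshes*. An interval between consecutive refreshes is an *epoch* of $e$. This gives the stationary network, which we use unless an initial graph is specified.

Each vertex has recovery marks at rate $1$, and each ordered pair has arrows at rate $\beta$. An arrow is a *transmission* if its pair is on at that time.

A *walk* moves forward in time and jumps only along transmissions. It is an *infection path* if it meets no recovery mark. Thus $T_{\rm ext}>t$ exactly when there is an infection path over $[0,t]$. In particular, $T_{\rm ext}$ is stochastically increasing in $\beta$.

A *loop at $i$ over $[s,t]$* is an infection path from $(i,s)$ to $(i,t)$, possibly with no jump. We order such loops by their number of jumps, and then lexicographically. The *size* of a walk is its number of jumps plus the total length of the distinct epochs that contain its transmissions.

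An event is *increasing* if it is preserved by adding on-marks or arrows and by deleting off-marks or recoveries.

## III. Epidemic Threshold for Networks with Independent Edges

### A. Effective Infectious Periods

Let $h\ge0$ be a bounded measurable function on $[0,\infty)$. Place *cuts* on $[0,\infty)$ as a Poisson process of rate $1$. Independently, place *arcs* $(s,s')$, $0<s<s'$, as a Poisson process of intensity $h(s'-s)\,ds\,ds'$. Let $\Psi[h](t)$ be the probability that $t$ can be reached from $0$ by moving forward along cut-free intervals and jumping along arcs. A cut represents a recovery, and an arc represents an infection that leaves and comes back.

Consider the system
$$g_i=\Psi[h_i],\qquad h_i(t)=\beta^2\sum_jv_{ij}\,e^{-r_{ij}t}g_j(t),\qquad i=1,\dots,n,\tag{1}$$
and define
$$\tau_i=\int_0^\infty g_i(t)\,dt,\qquad D=\operatorname{diag}(\tau_1,\dots,\tau_n),\qquad R(\beta)=\beta\,\lambda_{\max}(D^{1/2}\bar AD^{1/2}).\tag{2}$$

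**Proposition 3.1.** *Let $\beta^2\Delta\le\kappa$. System (1) has a unique solution. The iterates $g^{(N)}$ of (1), started from $g_i^{(0)}(t)=e^{-t}$, satisfy*
$$0\le g_i(t)-g_i^{(N)}(t)\le\frac{(\kappa t^2)^N}{(2N)!},\qquad e^{-t}\le g_i(t)\le Ce^{-ct},\tag{3}$$
*where $c,C>0$ depend only on $\kappa$ and $r$. The function $R$ is continuous and $R(\beta)/\beta$ is nondecreasing. The equation $R(\beta_*)=1$ has a unique solution, and $c'/\lambda\le\beta_*\le1/\lambda$ with $c'=c'(r,K)>0$.*

By (3), the number of iterations and the time horizon needed for a given accuracy do not depend on $n$.

### B. Threshold Theorem

Our main result is the following.

**Theorem 3.2.** *Let $0<\gamma<\alpha$. There are positive constants $\lambda_0,c,C$, depending only on $r,K,\alpha,\gamma$, such that the following holds for every network that satisfies Assumption 2.1 and $\lambda\ge\lambda_0$, and for every initial graph.*

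1. *If $\beta\le(1-\gamma)\beta_*$, then $P(T_{\rm ext}>t)\le Cn^2e^{-ct}$ for all $t\ge0$, and $E[T_{\rm ext}]\le C\log n$.*
2. *If $\beta\ge(1+\gamma)\beta_*$, then*
$$P(T_{\rm ext}>e^M)\ge1-e^{-M},\qquad\text{where } M=\lambda^{-\gamma}/\varepsilon\ge\lambda^{\alpha-\gamma}.$$

**Remark 3.3.** We have $\varepsilon\le(K+1)\max\bar A_{ij}$. So if $\lambda\ge\lambda_0$ stays bounded and $\bar A_{ij}=O(1/n)$, the extinction time passes from $O(\log n)$ to $e^{\Omega(n)}$.

If $\Delta=o(\lambda^2)$, then (3) with $N=0$ gives $\tau_i\to1$ uniformly, and hence $\beta_*\sim1/\lambda$. In that case the aggregated network predicts the threshold correctly, however large $n$ is.

**Remark 3.4.** Some condition like Assumption 2.1(3) is needed. A static star has $\beta_*=1/\lambda$, but its extinction time is logarithmic whenever $\beta\lambda$ is bounded [12].

### C. Proofs: Local Estimates

*Proof of Proposition 3.1.* Coupling the arcs shows that $\Psi$ is monotone and that
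$$|\Psi[h](t)-\Psi[\tilde h](t)|\le\int_0^t(t-s)\,|h(s)-\tilde h(s)|\,ds.\tag{4}$$
So the iterates increase to a solution, which is nondecreasing in $\beta$. Iterating (4) gives uniqueness and the first bound in (3). Together with Gronwall's inequality, (4) also gives the following fact.

(S) If the coefficients $\beta^2v_{ij}$ are changed by a total of at most $\eta$ in each row, then $g$ changes by $O(\eta)$ on each bounded interval.

Next, $h_i(t)\le\kappa e^{-rt}$. For the latter kernel, the number of arcs spanning the current time is an initially empty $M/M/\infty$ queue, with arrival rate $\kappa/r$ and service rate $r$. A cut that occurs while the queue is empty cannot be passed. The busy periods have an exponential moment, and each idle period contains a cut with a fixed probability. Hence the time of the first such cut has an exponential tail, which completes (3).

Continuity of $R$ follows from (S) and dominated convergence. Finally, $\tau_i\ge1$ always, and $\tau_i\le C(r,K)$ for $\beta\le2/\lambda$. This locates $\beta_*$. ∎

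By monotonicity it suffices to prove Theorem 3.2 for $\beta=(1\mp\gamma)\beta_*$. Then $c/\lambda\le\beta\le2/\lambda$, and
$$\|\beta\bar A\|\le C,\qquad \beta^2\sum_j\bar A_{ij}\le C,\qquad [(\beta\bar A)^l]_{ij}\le C^l\varepsilon\quad(l\ge1).\tag{5}$$
For $l\ge2$, the last bound follows from Cauchy–Schwarz applied to rows $i$ and $j$ of $\bar A$.

From now on, constants may depend on $r,K,\alpha,\gamma$ and on auxiliary parameters that are fixed before $\lambda$ is taken large. They never depend on the network. The next three lemmas use only (5), the bound $r_e\ge r$, and the fact that $\beta+\varepsilon\to0$.

Let $\pi$ be the stationary law of the graph, and let $\mathcal H=L^2(\pi;\mathbb R^n)$. For $v_e>0$ put $\chi_e=(A_e-\bar A_e)/\sqrt{v_e}$. For a set $S$ of such pairs, let $f(i,S)$ be the coefficient of $\prod_{e\in S}\chi_e$ in the $i$th component of $f\in\mathcal H$. In the orthonormal basis $(1,\chi_e)$, multiplication by $A_e$ has the matrix
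$$\mathsf a_e=\begin{bmatrix}\bar A_e&\sqrt{v_e}\\ \sqrt{v_e}&1-\bar A_e\end{bmatrix}.\tag{6}$$
Let $\mathsf A$ be multiplication by the adjacency matrix on $\mathcal H$, and let $\mathcal N$ multiply $f(i,S)$ by $|S|$. Let $A'$ be the stationary network with mean $\bar A$ and all refresh rates equal to $r/2$. Its semigroup is $\mathsf S_t=e^{-rt\mathcal N/2}$.

**Lemma 3.5.** *Let $Z_{ij}(t)$ be the expected sum of $e^{r\cdot\mathrm{size}/2}$ over all walks from $(i,0)$ to $(j,t)$. For all $t>0$,*
$$\|\mathsf S_t\,\beta(\mathsf A-\bar A)\|\le C(1+t^{-1/2}),\qquad \|Z(t)\|\le e^{Ct}.$$

*Proof.* We use the usual decomposition by degree. By (6), $\mathsf A-\bar A=\mathsf b+\mathsf b^*+\mathsf d$, where
$$(\mathsf bf)(j,S)=\sum_{i:\,ij\notin S}\sqrt{v_{ij}}\,f(i,S\cup\{ij\}),\qquad (\mathsf df)(j,S)=\sum_{i:\,ij\in S}(1-2\bar A_{ij})f(i,S).$$
Suppose that $f$ is supported on $|S|=k$. Cauchy–Schwarz gives $\|\mathsf bf\|^2\le k\Delta\|f\|^2$, because each coefficient of $f$ occurs at most $k$ times. The Frobenius norm gives $\|\mathsf df\|^2\le2k\|f\|^2$. Each of $\mathsf b,\mathsf b^*,\mathsf d$ maps different values of $k$ into orthogonal subspaces. Therefore
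$$\|\beta(\mathsf A-\bar A)(\mathcal N+1)^{-1/2}\|\le C.$$
This proves the first claim. It also shows that the self-adjoint operator $10\beta\mathsf A-r\mathcal N/2$ is bounded above by a constant, because $C\sqrt{x+1}-rx/2$ is bounded above for $x\ge0$.

Now fix a pair $e$ and times $t_1<\dots<t_k$. Let $\ell$ be the total length of the distinct epochs of $e$ containing them. The distance from a fixed time to the next refresh, in either direction, is exponential with rate at least $r$. Such a distance contributes a factor at most $2$ to the expectation of $e^{r\ell/2}$. Distinguishing whether or not each gap $(t_l,t_{l+1})$ contains a refresh, we get
$$E\Big[e^{r\ell/2}\prod_lA_e(t_l)\Big]\le4\bar A_e\prod_{l<k}\big(4\bar A_e+e^{-r(t_{l+1}-t_l)/2}\big)\le5^kE\Big[\prod_lA_e'(t_l)\Big].$$
The last step uses $4a+x\le5(a+(1-a)x)$ for $a,x\in[0,1]$. Since $e^{r/2}\le2$, the Mecke formula gives
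$$Z(t)\le\sum_{k\ge0}(10\beta)^k\int_{0<t_1<\dots<t_k<t}E[A'(t_1)\cdots A'(t_k)]\,dt_1\cdots dt_k .$$
The right side is the compression of $e^{t(10\beta\mathsf A-r\mathcal N/2)}$ to the constant functions. ∎

A set of transmissions defines an undirected multigraph $F$, with multiplicities $m_e$. Put
$$\operatorname{wt}(F)=\prod_{e:\,m_e\ge1}\bar A_e\beta^{m_e}.$$
In a time interval of length $T$, the expected number of sets of transmissions with multigraph $F$ is at most $(2T)^{\sum m_e}\operatorname{wt}(F)$.

Call $F\supseteq F_0$ a *closed extension* of $F_0$ if it becomes connected and bridgeless when all vertices of $F_0$ are identified.

**Lemma 3.6.** *Fix $F_0$, and consider its closed extensions with at most $N$ vertices and at most $N$ edges. Up to a constant depending on $N$, their total weight is at most*

1. $\operatorname{wt}(F_0)$;
2. $(\beta+\varepsilon)\operatorname{wt}(F_0)$, *if we omit those obtained from $F_0$ by successively attaching zero or more pendant double edges;*
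3. $\varepsilon\operatorname{wt}(F_0)$, *if we keep only those that connect two components of $F_0$.*

*Proof.* Every closed extension $F$ can be built from $F_0$ by the following three operations.

- Add a parallel copy of an existing edge. This multiplies the weight by $\beta$.
- Add an *ear*, that is, a path on distinct unused pairs whose interior vertices are new and whose ends, possibly equal, are old. By (5), summing over the interior vertices gives a factor $O(\varepsilon)$.
- Attach a new vertex by a double edge. By (5), summing over that vertex gives a factor $O(1)$.

Indeed, a missing edge with two old ends can be added by one of the first two operations. If there is no such edge, take an edge $xy$ with $x$ old and $y$ new. Since $F$ is a closed extension, some path leads from $y$ to an old vertex without using this copy of $xy$. A shortest such path completes a double edge or an ear.

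There are at most $N$ operations, and each has boundedly many choices of old vertices and of length. Only an ear can connect two components. The three bounds follow. ∎

**Lemma 3.7.** *Fix $T,\zeta>0$ and $k_0\ge0$. There is $N$ such that the following holds for large $\lambda$, every $i$, and every $t\le T$.*

1. *With probability at least $(1-\zeta)g_i(t)$, there is a loop at $i$ over $[0,t]$ with at most $N$ jumps.*
2. *The probability that there is any loop at $i$ over $[0,t]$ is at most $(1+\zeta)g_i(t)$. This remains true if any $k_0$ prescribed pairs are kept permanently on.*

*Proof.* Since $g_i(t)\ge e^{-T}$, additive errors suffice. By Lemma 3.5, a loop with more than $N$ jumps exists with probability at most $e^{CT-rN/2}$.

The multigraph of a loop is a closed extension of $\{i\}$. By Lemma 3.6(2), outside an event of probability $O(\beta+\varepsilon)$, every loop with at most $N$ jumps traces a doubled tree, and none of its pairs carries a third transmission in $[0,t]$. Such a loop crosses each of its pairs first away from $i$ and then back.

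Call $y$ a *child* of $x$ with label $(s,s')$ if the only transmissions on $xy$ in $[0,t]$ are $x\to y$ at time $s$ and $y\to x$ at time $s'>s$. The density of this event is
$$(1+O(\beta))\,\beta^2\big(\bar A_{xy}^2+v_{xy}e^{-r_{xy}(s'-s)}\big).$$
Different pairs are independent. Each $y$ is a child of $x$ with probability $O(\beta^2)$, and the expected number of children is $O(1)$. The terms $\bar A_{xy}^2$ contribute $O(\varepsilon)$ in total.

Explore the descendants of $i$ to depth $N$. Compare them with the multitype tree in which a vertex of type $x$ has a Poisson process of children, with intensity $\beta^2v_{xy}e^{-r_{xy}(s'-s)}$ for type $y$ and label $(s,s')$. A Bernoulli variable and a Poisson variable of mean $p$ can be coupled with error at most $p^2$. So, while at most $J$ vertices have been found, one step of the exploration can be coupled with error $O(\beta+\varepsilon+J\beta^2)$. This includes the chance of finding a vertex twice. The Poisson tree up to depth $N$ has bounded expected size, so the whole coupling fails with probability $o(1)$.

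In the Poisson tree, a child with label $(s,s')$ supplies an arc to its parent exactly when it has a loop over $[s,s']$ in its own subtree. By Poisson thinning and induction on the depth, the root has a loop over $[0,t]$ with probability $g_i^{(N)}(t)$. Both probabilities in the lemma are therefore within $e^{CT-rN/2}+o(1)$ of $g_i^{(N)}(t)$. Now take $N$ large and use (3).

Keeping $k_0$ pairs on amounts to setting $\bar A_e=1$ for them. For large $\lambda$ the modified network satisfies (5), with $\varepsilon+\beta$ in place of $\varepsilon$. By (S), its solution of (1) differs from $g$ by $O(k_0\beta^2)$ on $[0,T]$. The same argument therefore applies to it. ∎

### D. Proof of Extinction

Let $\beta=(1-\gamma)\beta_*$, so that $R(\beta)\le1-\gamma$. We erase the loops of an infection path within time blocks of length $T$, and show that the memory of the network costs only a bounded factor per block.

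*Step 1: a contraction.* Let $G(t)=\operatorname{diag}(g_i(t))$, and let $\Gamma$ solve the renewal equation
$$\Gamma(t)=G(t)+\int_0^tG(t-s)\,\beta\bar A\,\Gamma(s)\,ds .$$
By (3) there is $c_1>0$ such that $e^{c_1t}g_i(t)\le C$ and $\int_0^\infty e^{c_1t}g_i(t)\,dt\le(1+\gamma)\tau_i$ for all $i$. Since $(1+\gamma)R(\beta)\le1-\gamma^2$, the Neumann series gives $\|\int_0^\infty e^{c_1t}\Gamma(t)\,dt\|\le C$. Inserting this in the renewal equation, whose terms are all nonnegative, gives
$$\|\Gamma(t)\|\le Ce^{-c_1t}.$$

For $T\ge1$ put $\theta(s)=\exp(-\frac r2\operatorname{dist}(s,T\mathbb Z))$. Define operators on $\mathcal H$ by
$$Y(t)=G(t)\mathsf S_t+\int_0^tG(t-s)\mathsf S_{t-s}\,\beta\big[\bar A+\theta(s)(\mathsf A-\bar A)\big]Y(s)\,ds .\tag{7}$$
The semigroup commutes with $G$ and $\bar A$. Expanding (7) in a series and summing over consecutive factors $\bar A$, we obtain
$$Y(t)=\Gamma(t)\mathsf S_t+\int_0^t\Gamma(t-s)\mathsf S_{t-s}\,\beta(\mathsf A-\bar A)\,\theta(s)Y(s)\,ds .$$
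By Lemma 3.5, the function $y(t)=e^{c_1t}\|Y(t)\|$ satisfies
$$y(t)\le C+C\int_0^t\big(1+(t-s)^{-1/2}\big)\theta(s)y(s)\,ds .$$
We have $\theta\le1$ and $\int_0^T\theta\le4/r$. Hölder's inequality with exponents $3/2$ and $3$ thus gives $y(t)^3\le C+C\int_0^t\theta y^3$ on $[0,T]$. By Gronwall's inequality, $y(T)$ is bounded by a constant *independent of $T$*. We can therefore fix $T$ with
$$\|Y(T)\|\le e^{-c_1T/2}.\tag{8}$$

*Step 2: skeletons.* Let $t=LT$ with $L$ a positive integer. Let $\mathcal B$ be the event that all walks over $[0,t]$ have size at most $Bt$. By Lemma 3.5 we can fix $B$, independent of $L$, so that $P(\mathcal B^c)\le ne^{-t}$.

Take an infection path over $[0,t]$. In each block $[aT,(a+1)T]$, stay at its initial vertex until the path is there for the last time in the block. Then follow its jump and repeat. This produces a walk $\omega$, the *skeleton*, which is self-avoiding within each block.

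The jump times of $\omega$ and the multiples of $T$ divide $[0,t]$ into intervals $I_1,I_2,\dots$. On $I_l$ the skeleton sits at a vertex $x_l$, and the original path is a loop at $x_l$. Let $\mathcal L_l$ be the event that a loop at $x_l$ over $I_l$ exists.

Fix the vertices and times of a skeleton with at most $Bt$ jumps. Let $P_\omega$ be the law obtained by adding its arrows and conditioning their pairs to be on at those times. We claim that, for large $\lambda$,
$$P_\omega\Big(\mathcal B\cap\bigcap_l\mathcal L_l\Big)\le e^{c_1t/4}\prod_lg_{x_l}(|I_l|).\tag{9}$$

To prove this, first reveal the epochs used by $\omega$. Then, for $l=1,2,\dots$, reveal the first loop at $x_l$ over $I_l$, together with the epochs that it uses. Stop if there is no such loop.

Before step $l$, consider the following *planted* law. The revealed arrows are present, the revealed epochs are on, and the revealed loops meet no recovery. Everything else keeps its original independent distribution. By the Mecke formula, the true conditional law is the planted law conditioned on one further event, namely that no loop precedes a revealed loop in our order. That event is decreasing. By Harris–FKG, the conditional probability of $\mathcal L_l$ is therefore at most its planted probability.

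Under the planted law, the arrows and recoveries inside $I_l$ have their usual distribution. A pair with no revealed epoch meeting $I_l$ is stationary on $I_l$. Call $l$ *crowded* if more than $k_0$ of the epochs revealed so far meet $I_l$. Put $\phi_l=e^{|I_l|}$ if $l$ is crowded, and $\phi_l=1+\zeta$ otherwise. By Lemma 3.7(2) and the bound $g_i(s)\ge e^{-s}$, the conditional probability of $\mathcal L_l$ is at most $\phi_l\,g_{x_l}(|I_l|)$. Since $\phi_l$ is known before step $l$,
$$E_\omega\Big[\prod_l\frac{1_{\mathcal L_l}}{\phi_l}\Big]\le\prod_lg_{x_l}(|I_l|).$$

On the event in (9), the skeleton and the revealed loops together form a walk of size at most $Bt$. An epoch of length $\ell$ meets intervals of total length at most $\ell+2T$. So the crowded intervals have total length at most $2TBt/k_0$. There are at most $(B+1)t$ intervals, and hence
$$\prod_l\phi_l\le(1+\zeta)^{(B+1)t}e^{2TBt/k_0}.$$
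Taking $\zeta$ small and $k_0$ large, independently of $L$, proves (9).

*Step 3: the sum over skeletons.* Suppose that a skeleton uses the pair $e$ at times $t_1<\dots<t_k$. These times lie in different blocks, so
$$e^{-r_e(t_{l+1}-t_l)}\le\theta(t_l)\,e^{-r(t_{l+1}-t_l)/2}\,\theta(t_{l+1}).$$
The moment $E\prod_lA_e(t_l)$ is the $(1,1)$ entry of a product of $k$ copies of $\mathsf a_e$, separated by the matrices $\operatorname{diag}(1,e^{-r_e(t_{l+1}-t_l)})$. All these matrices are nonnegative, and for $0\le\theta\le1$,
$$\operatorname{diag}(1,\theta)\,\mathsf a_e\operatorname{diag}(1,\theta)\le(1-\theta)\bar A_eI+\theta\,\mathsf a_e .$$
It follows that
$$E\prod_lA_e(t_l)\le E\prod_l\tilde A_e(t_l),\qquad\text{where }\tilde A(s)=\bar A+\theta(s)\big(A'(s)-\bar A\big)\ge0 .\tag{10}$$

By the Mecke formula and (9), $P(\mathcal B,\,T_{\rm ext}>t)$ is at most $e^{c_1t/4}$ times the sum and integral, over all skeletons, of
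$$E\Big[\prod_{\text{jumps }(e,s)}\beta A_e(s)\Big]\prod_lg_{x_l}(|I_l|).$$
Apply (10) to each pair, and then drop the self-avoidance constraint. By the series expansion of (7), the resulting sum equals $\langle\mathbf 1,Y(T)^L\mathbf 1\rangle$, where $\mathbf 1\in\mathcal H$ is the constant all-ones vector. So (8) gives
$$P(T_{\rm ext}>t)\le ne^{-t}+ne^{-c_1t/4}.$$

Finally, couple a network with an arbitrary initial graph to the stationary one by using the same marks after time $0$. They agree from time $t/2$ on, except with probability $n^2e^{-rt/2}$. Applying the stationary bound within $[t/2,t]$ gives the tail bound of part 1, and integrating it gives the bound on the mean. ∎

### E. Proof of Survival

Let $\beta=(1+\gamma)\beta_*$, so that $1+\gamma\le R\le C$ for $R=R(\beta)$. Put
$$Q=\beta D^{1/2}\bar AD^{1/2},\qquad \Lambda=\lambda^{\gamma/12}.$$
Then $\beta\bar A\le Q\le C\beta\bar A$. The Perron vector of $Q$ can be very uneven, in which case growth of the mean may be due to rare events. The next lemma finds a part of the network where this does not happen.

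**Lemma 3.8.** *Fix $k\ge1$. For large $\lambda$ there are nonempty sets $U\subseteq W$ and a vector $w\ge0$ such that $Qw=Rw$, $w\le1$ on $W$, $w\ge1/\Lambda$ on $U$, and*
$$\sum_{j\in U}[Q_W^{2k}]_{ij}\,w_j\ge c_2k^{-3}R^{2k}w_i\qquad(i\in U).\tag{11}$$
*The constant $c_2>0$ depends only on $\gamma$.*

*Proof.* Let $u\ge0$ be a unit vector with $Qu=Ru$. On its support, consider the stationary reversible Markov chain $\xi_0,\xi_1,\dots$ with transition probabilities $Q_{ij}u_j/(Ru_i)$ and invariant law $\mu_i=u_i^2$. Define the *level* of $i$ as $\ell(i)=\lfloor\log u_i/\log\Lambda\rfloor$.

A step lowers $u$ by a factor greater than $\lambda^2$ with probability at most $\lambda^{-2}\max_i\sum_jQ_{ij}=O(1/\lambda)$. By reversibility the same bound holds for raising $u$. So, with probability at least $1/2$, each of the first $2k$ steps changes the level by at most $J=24/\gamma+1$.

A highest point of $\xi_0,\dots,\xi_{2k}$ has at least $k$ steps on one side of it. Put
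$$f_\ell(x)=P\big(\ell(\xi_k)=\ell,\ \ell(\xi_l)\le\ell\text{ for all }l\le k\ \big|\ \xi_0=x\big).$$
Stationarity, reversibility and a union bound over the $2k+1$ positions give
$$\sum_x\mu_x\sum_{\ell(x)\le\ell\le\ell(x)+kJ}f_\ell(x)\ge\frac1{4k+2}.$$
By Cauchy–Schwarz, $\sum_\ell\sum_x\mu_xf_\ell(x)^2\ge p$, where $p=(4k+2)^{-2}(kJ+1)^{-1}$. Hence some nonempty level set $U_0=\{i:\ell(i)=\ell\}$ satisfies
$$\sum_x\mu_xf_\ell(x)^2\ge p\,\mu(U_0).$$

Let $W=\{i:\ell(i)\le\ell\}$. By reversibility, the left side is the sum over $i,j\in U_0$ of the symmetric array $u_i[Q_W^{2k}]_{ij}u_j/R^{2k}$. Repeatedly delete a vertex $i$ whose current row sum is less than $p\mu_i/2$. Each deletion lowers the total by less than $p\mu_i$, so a nonempty set $U$ remains. Take $w=u/\Lambda^{\ell+1}$. ∎

Since $\beta\bar A\le Q$ and $1_U\le\Lambda w$, we also have
$$[(\beta\bar A)^l1_U]_x\le R^l\Lambda\qquad(x\in W,\ l\ge0).\tag{12}$$

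Write $w(X)=\sum_{i\in X}w_i$, and put $m=\Lambda^{-4}/\varepsilon\ge1$. We shall fix $k$ so that the following holds for large $\lambda$.

**Claim.** *Suppose that a set $X\subseteq U$ with $w(X)\ge m$ is infected at time $0$, and let the graph at that time be arbitrary. There is a time $t_*\ge1$, determined by $X$, such that with probability at least $1-e^{-3M}$ the vertices of $U$ infected at time $t_*$ have weight at least $m$.*

By (11) and (5), $w(U)\ge c/(\Lambda\varepsilon)\ge m$. So the Claim applies to the initial state. Applying it $\lceil e^M\rceil$ times, with the Markov property, proves part 2 of the theorem.

*Proof of the Claim.* After discarding vertices we may assume $w(X)\le2m$. Then
$$|X|\le2m\Lambda,\qquad \varepsilon|X|\le2\Lambda^{-3}.\tag{13}$$

*Step 1: growth of the mean.* Choose an integer $T$ and $\zeta>0$ such that $(1-\zeta)\int_0^Tg_i\ge(1-\gamma/4)\tau_i$ for all $i$. Take $N$ from Lemma 3.7(1). These choices do not depend on $k$.

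Put $t_0=r^{-1}\log(4k(N+1))$. Call a pair *usable* if it is refreshed during $(0,t_0)$. Only usable pairs will carry the infection. To compute expectations, give every other pair an auxiliary independent Bernoulli$(\bar A_e)$ state at time $t_0$. The network after $t_0$ is then stationary and independent of the set of usable pairs.

A *chain* consists of distinct vertices $i_0,\dots,i_{2k}\in W$, with $i_0\in X$ and $i_{2k}\in U$, and transmissions $i_{l-1}\to i_l$ at times $t_l\in(t_{l-1},t_{l-1}+T]$. Its *value* is $w_{i_{2k}}$. It is *complete* if, for every $l$, there is a loop at $i_{l-1}$ over $[t_{l-1},t_l]$ with at most $N$ jumps. We attach to a complete chain the first such loop for each $l$.

By the Mecke formula, Harris–FKG and Lemma 3.7(1), the expected total value of the complete chains starting at $i$ is at least
$$(1-\gamma/4)^{2k}\sum w_{i_{2k}}\prod_{l=1}^{2k}\tau_{i_{l-1}}\beta\bar A_{i_{l-1}i_l},$$
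where the sum is over the admissible vertex sequences with $i_0=i$.

Sequences with a repeated vertex would add only $O(\varepsilon)w_i$ to this sum. To see this, remove a closed subwalk using (5), and then use $\beta\bar Aw\le Rw$. Also,
$$(D\beta\bar A_W)^{2k}=D^{1/2}Q_W^{2k}D^{-1/2}\ge(\max_j\tau_j)^{-1/2}Q_W^{2k}.$$
By (11), for large $\lambda$ the expected total value of all complete chains is therefore at least
$$c_3k^{-3}(1+\gamma/2)^{2k}m,$$
with $c_3>0$ independent of $k$.

For some $t_*\in\{t_0+1,\dots,t_0+2kT\}$, the chains with $t_{2k}\in(t_*-1,t_*]$ contribute at least a fraction $1/(2kT)$ of this expectation. Call such a complete chain, with its loops, a *route* if all its pairs are usable, $i_0$ has no recovery in $[0,t_0]$, and $i_{2k}$ has no recovery in $[t_{2k},t_*]$. These three requirements are independent and retain fractions at least $1/2$, $e^{-t_0}$ and $e^{-1}$ of the expectation.

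All the losses are polynomial in $k$. We can therefore fix $k$ so that the expected total value of the routes is at least $4m$. Every route is an infection path from $X\times\{0\}$ to $U\times\{t_*\}$.

*Step 2: collisions.* Consider two routes that share a vertex. Let their chains be $\omega$ and $\omega'$, starting at $i$ and $i'$. Let $\omega''$ be the part of $\omega'$ from its last vertex on $\omega$ onward, or all of $\omega'$ if the chains are disjoint. Let $F_0$ be the multigraph formed by $\omega$, $\omega''$ and the vertex $i'$.

The transmissions of the two routes form a closed extension of $F_0$. Indeed, when the vertices of $F_0$ are identified, the rest of $\omega'$ becomes a closed trail, and each loop is a closed trail. The extension has bounded size, and a given set of transmissions arises from boundedly many pairs of routes.

By (12), for fixed $i$ and $i'$ the possible $F_0$ have total weight $O(\Lambda^2)$. If $i'\ne i$, we gain a factor $O(\varepsilon)$ in one of two ways. If $i'$ lies on $\omega$, the factor comes from (5), applied to the part of $\omega$ from $i$ to $i'$. Otherwise $i$ and $i'$ lie in different components of $F_0$, and it comes from Lemma 3.6(3). By Lemma 3.6 and (13), the expected number of ordered pairs of routes that share a vertex is at most
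$$C\Lambda^2\big(|X|+\varepsilon|X|^2\big)\le C_4\Lambda^3m.\tag{14}$$

Next consider two distinct chains with the same last vertex, ignoring their loops. Now $\omega''$ is a single vertex, so $\Lambda^2$ is replaced by $\Lambda$. If $i=i'$, the union of the chains is a proper closed extension of $\omega$. Its new edges contain no double edge, because $\omega'$ is self-avoiding, so Lemma 3.6(2) applies. The expected number of such pairs is at most
$$C\Lambda\big((\beta+\varepsilon)|X|+\varepsilon|X|^2\big)=O(m/\Lambda).\tag{15}$$

Put $H=2C_4\Lambda^3$. Discard every route that has the same last vertex as another route. Also discard every route that shares a vertex with more than $H$ routes, itself included. Values are at most $1$. So by (14) and (15), the remaining routes have expected total value at least $3m$.

*Step 3: concentration.* Consider infection paths from $X\times\{0\}$ to $U\times\{t_*\}$ with at most $2k(N+1)$ jumps, all made after $t_0$ along usable pairs. Call a family of such paths *admissible* if their last vertices are distinct and no vertex lies on more than $H$ of them. Let $\nu$ be the largest total weight of the last vertices of an admissible family.

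Step 2 gives $E[\nu]\ge3m$. The weight of the vertices of $U$ infected at time $t_*$ is at least $\nu$. Moreover, $\nu$ is a function of independent coordinates, one for each vertex and one for each pair, consisting of their marks and arrows after time $0$. It depends neither on the initial graph nor on the auxiliary states.

Let $\mathcal E=\{\nu\le m\}$, and take a configuration $x$ with $\nu(x)=z>m$. An optimal family has at most $\Lambda z$ paths, so it is certified by at most $C\Lambda z$ coordinates. Changing one coordinate destroys at most $H$ of these paths. Every configuration in $\mathcal E$ therefore differs from $x$ in at least $(z-m)/H$ of the certifying coordinates. Hence
$$d(x,\mathcal E)^2\ge\frac{(z-m)^2}{CH^2\Lambda z}\ge\frac{z-2m}{CH^2\Lambda}.$$
The final bound is trivially valid when $z\le m$. Talagrand's inequality and Jensen's inequality now give
$$P(\mathcal E)\le\exp\Big(-\frac{m}{4CH^2\Lambda}\Big)\le\exp\big(-c\Lambda^{-11}/\varepsilon\big)=e^{-c\Lambda M}\le e^{-3M}$$
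for large $\lambda$. This proves the Claim and completes the proof of Theorem 3.2. ∎

## IV. Examples

### A. Switched Graphs with Given Expected Degrees

Consider the model of [1, Sec. IV-B]. Given $d_1,\dots,d_n\ge0$, put
$$\rho=1\Big/\sum_id_i,\qquad \bar A_{ij}=\rho d_id_j\quad(i\ne j),\qquad \tilde d=\rho\sum_id_i^2 .$$
Let every pair have the same refresh rate $r_0>0$, and put $b=1+r_0$. Define
$$\Phi(\kappa)=\frac1b\int_0^1e^{\kappa z/b^2}(1-z)^{1/b-1}\,dz=\sum_{k\ge0}\ \prod_{l=1}^k\frac{\kappa}{b(1+lb)} .$$

**Theorem 4.1.** *Fix $r_0$. Consider a sequence of such networks with $\tilde d\to\infty$, $\max_id_i=O(\tilde d^{\,2})$ and $\rho\max_id_i^2\le1$. Then Theorem 3.2 eventually applies, and $\beta_*$ is asymptotic to the solution $\beta$ of*
$$\beta\,\frac{\sum_id_i^2\,\Phi(\beta^2d_i)}{\sum_id_i}=1 .\tag{16}$$

*Proof.* We have $|\lambda-\tilde d|\le1$ and $\sum_j\bar A_{ij}^2\le\tilde d$. So Assumption 2.1 eventually holds, with $r=\min(r_0,1)$ and $\alpha=1/2$.

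Let $\beta\le2/\tilde d$. Then $\beta^2\sum_jv_{ij}=\beta^2d_i+o(1)$. By (4), $|g_j(t)-e^{-t}|\le\beta^2d_jt^2/2$, and
$$\beta^2\sum_j\bar A_{ij}\,\beta^2d_j\le(\beta^2d_i)(\beta^2\tilde d)=o(1).$$
Hence $h_i(t)=\beta^2d_ie^{-bt}+o(1)$, uniformly in $i$ and on bounded time intervals. We show below that
$$\int_0^\infty\Psi[\kappa e^{-b\,\cdot}](t)\,dt=\Phi(\kappa).\tag{17}$$
With (4) and the uniform exponential tails, this gives $\tau_i=\Phi(\beta^2d_i)+o(1)$. The matrix $\bar A$ has rank one up to a diagonal matrix of norm at most $1$. So $R(\beta)$ equals the left side of (16) up to $o(1)$. Both functions are nondecreasing after division by $\beta$, and therefore the points where they equal $1$ are asymptotic.

To prove (17), let $X(t)$ indicate that $t$ is reachable, and put $z(t)=b\int_0^te^{-b(t-s)}X(s)\,ds$ and $a=\kappa/b^2$. Then $(X,z)$ is a Markov process; for $b=1$ it is the process of [8]. It obeys $\dot z=b(X-z)$, while $X$ jumps from $1$ to $0$ at rate $1$ and from $0$ to $1$ at rate $abz$. The bounded function
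$$\varphi(z)=\frac{e^{-az}}{b(1-z)^{1/b}}\int_z^1e^{ay}(1-y)^{1/b-1}\,dy$$
satisfies $b(1-z)(\varphi'+a\varphi)=\varphi-1$. So the generator maps $f(X,z)=X\varphi(z)+a\int_0^z\varphi$ to $-X$. By the proof of Proposition 3.1, $(X,z)\to(0,0)$ almost surely. Dynkin's formula gives
$$E\int_0^\infty X(t)\,dt=f(1,0)=\varphi(0)=\Phi(\kappa).\qquad∎$$

### B. Comparison with the $N$-intertwined Model

Keep the common refresh rate $r_0$. The linearized model $\dot p=(\beta A(t)-I)p$ is mean stable exactly when the exponentially large matrix of [1, Sec. III-A] has spectral abscissa less than $1$. That matrix represents the self-adjoint operator $\beta\mathsf A-r_0\mathcal N$ on $\mathcal H$.

Let $i$ attain the maximum in the definition of $\Delta$, and let $\mathbf e_j$ be the coordinate vectors. The compression of the operator to the orthonormal pair $\mathbf e_i$ and $\Delta^{-1/2}\sum_j\sqrt{v_{ij}}\,\chi_{ij}\mathbf e_j$ is
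$$\begin{bmatrix}0&\beta\sqrt\Delta\\ \beta\sqrt\Delta&-r_0\end{bmatrix}.$$
Mean stability therefore requires
$$\beta^2\Delta<1+r_0.\tag{18}$$
The epidemic obeys no such constraint, because $\Phi$ is finite everywhere. The linear model counts every infection that returns to a hub, whereas a returning infection has no effect if the hub is already infected.

In the next two examples $d\to\infty$, and $n$ grows sufficiently fast with $d$.

**Example 4.2.** Let one vertex have expected degree $Kd^2$, and let all others have expected degree $d$. By (16), $\beta_*\sim1/d$. By (18), the linearized model loses mean stability no later than at $\beta\sim\sqrt{(1+r_0)/K}\,/d$. As $K$ is arbitrary, the two thresholds can differ by an arbitrarily large factor.

**Example 4.3.** Let $r_0=1$. Let the expected degrees be $d/2$ and $16d^2$, in proportions such that each class contributes $(1+o(1))d/2$ to $\tilde d$. With $x=\beta d$, equation (16) becomes $x\,(1+\Phi(16x^2))=2$ in the limit, and its root is $x\approx0.57$.

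The epidemic threshold is thus about $0.57/d$. The aggregated network predicts $1/d$. Mean stability of the linearized model requires $\beta<0.36/d$, so that model errs in the opposite direction.

## V. Conclusion

We determined the asymptotic threshold of the stochastic SIS epidemic on networks with independent Markovian edges, as $\lambda\to\infty$ under Assumption 2.1 and uniformly in the number of agents. The criterion uses a matrix of size $n$. The switching rates enter only through the effective infectious periods $\tau_i$, which are explicit for graphs with given expected degrees and a common rate. The theorem does not cover hubs of degree much larger than $\lambda^2$ or switching rates that tend to zero, and we have not estimated $\lambda_0$.
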